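# The value of unlabeled examples for locating a noisy discretization boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** A discretization boundary separates two class distributions. We ask how accurately it can be located from $n$ labeled and $m$ unlabeled examples, when the input distribution is arbitrary and the boundary lies at a uniformly distributed quantile. We prove that the smallest achievable misplaced mass is $H_n/(n+2)+c/(n+m+2)$. Here $H_n$ is an explicit sum which does not depend on $m$, and $1/16\le c\le 1/2$ for all sample sizes and all class distributions. Moreover, $c\to1/4$ as $m\to\infty$. Label noise can therefore make the problem arbitrarily harder, but it changes the absolute benefit of unlimited unlabeled data by a factor of at most 8. Moving a boundary between two adjacent labeled examples captures a vanishing part of this benefit when the noise is strong. The optimal constants remain asymptotically attainable when the number of intervals and the class distributions are unknown.

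**Keywords** Bayesian · Semi-supervised · Discretization · Change-point

## 1 Introduction

Discretization prepares a continuous variable for classification by cutting its domain into intervals, each with its own class distribution. Unlabeled examples say nothing about these distributions. They do show how much probability lies between consecutive labeled examples, which helps to place the cuts.

Bondu, Boullé and Lemaire [2] exploit this in their semi-supervised extension of the MODL method. The labels select a gap between two labeled examples, and the boundary is moved to the median of the unlabeled examples in that gap. Their experiments show no significant benefit, and they close by questioning the value of unlabeled data in non-parametric modeling.

The median is justified when the selected gap contains the true boundary. With noisy labels it usually does not. This suggests the following question: *does the value of unlabeled examples for placing a boundary survive label noise?* One could expect it to vanish, since the right gap is rarely found, or to blow up, since the errors span many gaps.

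Neither happens. Let $P$ and $Q$ be the class distributions on the two sides of the boundary. For a sequence $y$ of $k$ labels, let $P(y)$ and $Q(y)$ be its product probabilities. With $0/0=0$, define

$$h_k=\sum_{y\in\{1,\dots,J\}^k}\frac{P(y)\,Q(y)}{P(y)+Q(y)},\qquad H_n=\sum_{k=0}^{n}\Big(1-\frac{k}{n+1}\Big)h_k, \tag{1}$$

so that $h_0=1/2$. We show that the optimal risk is

$$R(n,m)=\frac{H_n}{n+2}+\frac{c(n,m)}{n+m+2},\qquad \frac1{16}\le c(n,m)\le\frac12 .$$

Section 2 reviews earlier work. Section 3 derives the optimal boundary, and Sect. 4 describes its risk in two limits. Section 5 proves the main theorem. Section 6 evaluates the post-optimization of [2] and treats unknown models with several intervals. Section 7 concludes.

## 2 Related works

This section recalls what is known about thresholds, then the part of [2] that we build on.

### 2.1 Thresholds and unlabeled examples

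- **Sample complexity.** Ben-David, Lu and Pál [1] prove that, for basic classes on the line, knowing a smooth input distribution saves at most a constant factor in labels. The factor is 2 for noiseless thresholds. Unbounded factors occur for other classes [6].
- **Split point interpolation.** Galili and Meilijson [5] study a noiseless split in a decision tree. They find that a quantile transformation reduces the error by up to about one half.
- **Change-point estimation.** Rubin and Song [8] compute the optimal quadratic risk in the Brownian limit. Random inputs with a fixed jump lead to a compound Poisson limit, whose constants Dachian and Negri [4] approximate for small and large jumps and simulate in between. For a Gaussian sequence, Chan [3] bounds the absolute error from below by that of a posterior median, and evaluates this bound by simulation.

The closest results are those of [1] and [5]. We replace their factor of two by a two-sided statement which holds for every noise level and every pair $(n,m)$. To our knowledge, the finite-sample formula $H_n/(n+2)$ is new even for a known input distribution.

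Three ingredients are borrowed: the optimality of the posterior median, the use of Ramsey's theorem to pass to order-invariant procedures [7], and the scheme of scanning for change-points before refining them locally, as in [3].

### 2.2 Summary of boundary placement in semi-supervised MODL

The prior of [2] is uniform over the ranks of the boundaries among all examples, labeled or not. To locate a boundary, Sect. 5.1 of [2] treats the two adjacent class distributions as known. It observes that the loss is then proportional to the probability mass between the true and the chosen boundary. We adopt this prior and this loss, but we no longer assume that the right gap has been found.

## 3 An optimal boundary placement method

This section defines the problem for two intervals and known $P,Q$. Both restrictions are removed in Sect. 6.2.

### 3.1 Prior distribution

Inputs are drawn independently from an unknown distribution $\mu$ without atoms. The boundary lies at the quantile $\theta$ of $\mu$, where $\theta$ is uniform on $[0,1]$. Labels in $\{1,\dots,J\}$ are drawn independently, from $P$ on the left of the boundary and from $Q$ on the right. There are $n$ labeled and $m$ unlabeled examples, and $N=n+m$.

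A *method*, possibly randomized, assigns an independent test input to an interval. Its *risk* is the probability of choosing the wrong interval. A method which cuts at the quantile $\hat\theta$ has risk $\mathbb E|\hat\theta-\theta|$. We study

$$R(n,m)=\inf_{\text{methods}}\ \sup_\mu\ \text{risk}.$$

### 3.2 Likelihood

Sort the training set and read its labels, writing a blank $\circ$ for each unlabeled example. This gives a word $w=w_1\cdots w_N$ with $n$ labels and $m$ blanks. The examples divide the line into *slots* $0,\dots,N$. A *gap* is one of the $n+1$ regions delimited by the labeled examples alone.

Set $P(\circ)=Q(\circ)=1$ and define

$$\ell_t(w)=\prod_{s\le t}P(w_s)\prod_{s>t}Q(w_s),\qquad A_j=\sum_{t=0}^{j}\ell_t,\qquad B_j=\sum_{t=j}^{N}\ell_t,\qquad Z=\sum_{t=0}^N\ell_t,$$

with $A_{-1}=B_{N+1}=0$. If the boundary is in slot $t$, the word $w$ has probability $\ell_t(w)/\binom Nn$. Hence

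$$\sum_w Z(w)=S,\qquad\text{where } S=S(n,m)=(N+1)\binom Nn. \tag{2}$$

### 3.3 Evaluation criterion

A *rank method* uses only $w$ and the slot of the test input. Its risk does not depend on $\mu$. The next lemma shows that numerical values add nothing in the worst case.

**Lemma 1** *Fix $n,m$, a number of intervals $I$, a method and $\varepsilon>0$. There exist an atomless $\mu$ and a rank method such that the two risks under $\mu$ differ by at most $\varepsilon$, for all boundary quantiles and all class distributions.*

*Proof* For integers $z_1<\dots<z_{N+1}$, draw the $N+1$ sorted inputs, test included, uniformly from the cells $[z_s,z_s+1)$. For each word and each test slot, record the probability of each answer $1,\dots,I$. Rounding these numbers down to multiples of $\varepsilon/2$ gives a finite coloring of the $(N+1)$-subsets of $\mathbb N$.

By Ramsey's theorem, there are arbitrarily large sets of integers whose $(N+1)$-subsets all have one color. Let $\mu$ be uniform on the cells of such a set. Let the rank method answer with the probabilities recorded for one of its subsets.

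If the set is large enough, then with probability at least $1-\varepsilon/2$ the inputs fall in distinct cells which contain no boundary. Given these cells and the labels, the inputs are uniform in their cells and the correct answer is determined. The two methods give that answer with probabilities that differ by at most $\varepsilon/2$. □

The training inputs, the test input and the boundary are in uniformly random order. So the probability of observing $w$, with the test input in slot $j$ and the boundary on its left, is $A_j/((N+2)S)$. With the boundary on its right, the probability is $B_j/((N+2)S)$. By Lemma 1,

$$R(n,m)=\frac1{(N+2)S}\sum_w\sum_{j=0}^N\min(A_j,B_j). \tag{3}$$

The optimal method assigns slot $j$ to the right interval when $A_j\ge B_j$. Since $A_j-B_j$ is nondecreasing, this is a single cut, computed in $O(N)$ operations after sorting. It is a posterior median, in which the likelihood of each gap is weighted by one plus its number of unlabeled examples.

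## 4 Comparison: finite versus unlimited samples

This section rewrites Eq. (3) in terms of gaps and takes two limits.

### 4.1 Unlimited unlabeled examples

A pair $(w,j)$ is determined by the label sequence $y$, the number $i$ of labels to the left of the test input, and the numbers of blanks in the $n+2$ regions delimited by the labeled inputs and the test input. Add one to each of these last numbers. This gives positive integers $g_0,\dots,g_{n+1}$ with sum $N+2$, and there are $\binom{N+1}{n+1}=S/(n+1)$ such vectors. With $g$ uniform among them and $x=g/(N+2)$,

$$R(n,m)=\frac1{n+1}\sum_{i=0}^n\sum_y\mathbb E\min\Big(\sum_{t\le i}x_t\,\ell_t(y),\ \sum_{t\ge i}x_{t+1}\,\ell_t(y)\Big). \tag{4}$$

If $\mu$ is known, the Bayes risk is the same expression with $x$ replaced by the true masses of the regions. These are uniform on the simplex, which is also the limit law of $x$ as $m\to\infty$. Thus $R(n,\infty)=\lim_m R(n,m)$ is the optimal risk for a known input distribution.

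### 4.2 Many labeled examples

Let $\rho=\sum_{y=1}^J\sqrt{P(y)Q(y)}$. We have $\rho<1$ whenever $P\ne Q$.

**Lemma 2** *Let $P\ne Q$. If $n\to\infty$ and $n/N\to p\in[0,1]$, then $nR(n,m)$ has a finite limit $r_{P,Q}(p)$.*

*Proof* Put $z_t=(n+2)x_t$. These variables are exchangeable with mean 1. Then $(n+2)R$ is the average over $i$ of

$$f_i=\sum_y\mathbb E\min\Big(\sum_{t\le i}z_t\ell_t,\ \sum_{t\ge i}z_{t+1}\ell_t\Big).$$

The minimum is subadditive in each argument and is at most the geometric mean. Also $\sum_y\sqrt{\ell_s\ell_t}=\rho^{|t-s|}$ and $\mathbb E\sqrt{z_sz_{t+1}}\le1$. Hence $f_i\le(1-\rho)^{-2}$, and keeping only the terms with $|t-i|\le K$ changes $f_i$ by at most $2\rho^{K+1}(1-\rho)^{-2}$.

For $K\le i\le n-K$, the labels outside this window sum out. The truncated $f_i$ is then $\mathbb E\,\psi_K(z_0,\dots,z_{2K+1})$, where $\psi_K$ is continuous, has linear growth, and does not depend on $n,m,i$. For nonnegative integers $k_t$ with sum $k$,

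$$\Pr(g_t>k_t\text{ for all }t\le 2K+1)=\binom{N+1-k}{n+1}\Big/\binom{N+1}{n+1}.$$

So these $z_t$ converge jointly to independent variables of mean 1. Each limit is $p$ times a geometric variable if $p>0$, and is exponential if $p=0$. Convergence of the means gives uniform integrability, so $\mathbb E\psi_K$ converges. Letting $K\to\infty$ ends the proof. □

## 5 Theoretical results

This section proves the main theorem. Deleting one example gives a recursion for Eq. (3). The source term of this recursion consists of an explicit part and a remainder, which we sum separately.

### 5.1 Deleting one example

We consider functions of $(n,m,a,b)$, where $a,b\ge0$ are weights. All such functions are zero when $n<0$ or $m<0$. Define

$$F_d=\sum_w\sum_{j=0}^{N-d}\min(aA_j,\ bB_{j+d}),\qquad d=0,1,2,$$

$$(\mathcal T\Phi)(n,m,a,b)=\Phi(n,m-1,a,b)+\sum_{y=1}^J\Phi\big(n-1,m,aQ(y),bP(y)\big).$$

The operator $\mathcal T$ is linear and positive, and it lowers $N$ by one. Therefore $\mathcal U=\sum_{s\ge0}\mathcal T^s$ is a finite sum at each point, and it is the inverse of $1-\mathcal T$. Expanding the powers of $\mathcal T$ gives

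$$(\mathcal U\Phi)(n,m,1,1)=\sum_{k=0}^n\ \sum_{y\in\{1,\dots,J\}^k}\ \sum_{i=0}^m\binom{k+i}k\,\Phi\big(n-k,m-i,Q(y),P(y)\big). \tag{5}$$

**Lemma 3** *For $d=0,1$, we have $F_{d+1}=\mathcal TF_d$.*

*Proof* Given $w$ and $0\le j\le N-d-1$, delete the letter $y=w_{j+1}$, which may be a blank, to obtain $w'$. For $t\le j$ we have $\ell_t(w)=Q(y)\ell_t(w')$. For $t>j$ we have $\ell_t(w)=P(y)\ell_{t-1}(w')$. Thus

$$A_j(w)=Q(y)A_j(w'),\qquad B_{j+d+1}(w)=P(y)B_{j+d}(w').$$

The map $(w,j)\mapsto(y,w',j)$ is a bijection onto the terms of $\mathcal TF_d$. □

### 5.2 The posterior quantile

Let $G=F_0-F_1$. By Lemma 3, $F_0=\mathcal UG$ and $\mathcal TG=F_1-F_2$.

Suppose $a,b>0$, and take a word with $Z>0$. For $x\in(0,Z]$, let $j(x)$ be the slot such that $A_{j-1}<x\le A_j$. Put

$$x^*=\frac{bZ}{a+b},\qquad j^*=j(x^*),\qquad \ell^*=\ell_{j^*},$$

and define $u\in(0,1]$ by $x^*=A_{j^*-1}+u\ell^*$. Summing over the words with $Z>0$, define

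$$\bar G=\frac{ab}{a+b}\,S,\qquad \Delta^+=\sum_w\ell^*\min\big(a(1-u),\,bu\big),\qquad \Delta^-=\sum_w\ell^*\min\big(au,\,b(1-u)\big).$$

These three functions are set to zero when $ab=0$.

**Lemma 4** *We have $G=\bar G+\Delta^+$ and $\mathcal TG=\bar G-\Delta^-$. Moreover, $G\le\min(a,b)\,S$.*

*Proof* The case $ab=0$ is trivial, and words with $Z=0$ contribute nothing. Write $|\cdot|$ for Lebesgue measure. A word contributes to $G$ the amount

$$\sum_{j=0}^N\big[\min(aA_j,bB_j)-\min(aA_{j-1},bB_j)\big]=a\,\big|\{x\in(0,Z]:ax\le bB_{j(x)}\}\big|. \tag{6}$$

This is at most $\min(a,b)Z$, which proves the last claim. In the same way, the word contributes to $\mathcal TG=F_1-F_2$ the amount

$$a\,\big|\{x\in(0,Z]:ax\le bB_{j(x)+1}\}\big|. \tag{7}$$

Note that $B_{j(x)+1}\le Z-x\le B_{j(x)}$ and $ax^*=b(Z-x^*)$.

The set in Eq. (6) contains $(0,x^*]$ and has no point in a slot beyond $j^*$. In slot $j^*$, its condition reads $a(x-x^*)\le bu\ell^*$. The part of this slot above $x^*$ has length $(1-u)\ell^*$. So Eq. (6) equals $ax^*+\ell^*\min(a(1-u),bu)$.

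The set in Eq. (7) is contained in $(0,x^*]$ and contains all slots before $j^*$. In slot $j^*$, its condition fails when $a(x^*-x)<b(1-u)\ell^*$. The part of this slot below $x^*$ has length $u\ell^*$. So Eq. (7) equals $ax^*-\ell^*\min(au,b(1-u))$.

Finally, $\sum_w ax^*=\bar G$ by Eq. (2). □

Two identities follow:

$$F_0=\mathcal U\bar G+\mathcal U\Delta^+,\qquad \mathcal U\Delta^++\mathcal U\Delta^-=G. \tag{8}$$

### 5.3 The two terms of the risk

**Lemma 5** *At $a=b=1$, we have $\mathcal U\bar G=(N+2)\,S\,H_n/(n+2)$.*

*Proof* Use Eq. (5) with $S(n,m)=(n+1)\binom{n+m+1}{n+1}$:

$$\mathcal U\bar G=\sum_{k=0}^n(n+1-k)\,h_k\sum_{i=0}^m\binom{k+i}{k}\binom{n-k+1+m-i}{n-k+1}.$$

By Vandermonde's convolution, the inner sum is $\binom{N+2}{n+2}$ for every $k$. It remains to note that $(N+2)S=(n+1)(n+2)\binom{N+2}{n+2}$. □

**Lemma 6** *At $a=b=1$, both $\mathcal U\Delta^+$ and $\mathcal U\Delta^-$ lie between $S/16$ and $S/2$.*

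*Proof* *Upper bound.* At $a=b=1$, the functions $\Delta^+$ and $\Delta^-$ have a common value $\Delta$. Lemma 4 and Eq. (8) give

$$\mathcal U\Delta^++\mathcal U\Delta^-=S/2+\Delta. \tag{9}$$

Each term on the left is at least $\Delta$, so each is at most $S/2$.

*Lower bound.* Let $a,b>0$ and $\omega=\min(a,b)/(a+b)$. Each of $\min(a(1-u),bu)$ and $\min(au,b(1-u))$ is at least $\min(a,b)\min(u,1-u)$. Their sum is at most $(a+b)\min(u,1-u)$. Hence

$$\Delta^\pm\ \ge\ \omega\,(\Delta^++\Delta^-)=\omega\,(G-\mathcal TG). \tag{10}$$

Let $M=(a+b)S$. Then $\mathcal TM=(a+b)N\binom Nn\le M$. Define $\Phi=G^2/(2M)$, with $\Phi=0$ when $M=0$. For every real constant $\gamma$, the inequality $\Phi\ge\gamma G-\gamma^2M/2$ holds everywhere. Applying $\mathcal T$ gives

$$\mathcal T\Phi\ge\gamma\,\mathcal TG-\gamma^2M/2 .$$

At a given point, choose $\gamma=G/M$. There $\Phi=\gamma G-\gamma^2M/2$, and $\gamma\le\omega$ by Lemma 4. With Eq. (10), we obtain

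$$\Phi-\mathcal T\Phi\ \le\ \gamma\,(G-\mathcal TG)\ \le\ \Delta^\pm .$$

When $ab=0$, both $\Phi-\mathcal T\Phi$ and $\Delta^\pm$ vanish. We may therefore apply $\mathcal U$, and get $\Phi\le\mathcal U\Delta^\pm$. At $a=b=1$, we have $G\ge S/2$ and $M=2S$, so $\Phi\ge S/16$. □

**Lemma 7** *Fix $n,P,Q$ and let $m\to\infty$. At $a=b=1$, we have $\mathcal U\Delta^+/S\to1/4$.*

*Proof* We have $S\sim N^{n+1}/n!$ and $\Delta\le J^n\binom Nn=o(S)$. By Eq. (9), it suffices to show that $\mathcal U(\Delta^+-\Delta^-)=o(N^{n+1})$.

In Eq. (5), fix $k$ and a sequence $y$ for which $a=Q(y)$ and $b=P(y)$ are positive. Fix also the $n-k$ labels of the remaining word. This word has $d=n-k+1$ gaps, on which $\ell_t$ takes fixed values $\lambda_1,\dots,\lambda_d$. Finally, fix the gap $s$ which contains the slot $j^*$, so that $\lambda_s>0$. The number of these choices does not depend on $m$.

Let $g_t\ge1$ be the number of slots in gap $t$, and let $|g|=\sum_t g_t$. Define the linear form

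$$L(g)=\frac1{\lambda_s}\Big(\frac b{a+b}\sum_t\lambda_tg_t-\sum_{t<s}\lambda_tg_t\Big).$$

Gap $s$ contains $j^*$ exactly when $0<L(g)\le g_s$, and then $u\equiv L(g)$ modulo 1. In Eq. (5) we have $k+i=N+1-|g|$. The contribution of our choices is therefore

$$\lambda_s\sum_{\substack{|g|\le N+1-k\\ 0<L(g)\le g_s}}\binom{N+1-|g|}k\,\varphi(L(g)), \tag{11}$$

where $\varphi$ is the 1-periodic extension of $\min(a(1-u),bu)-\min(au,b(1-u))$.

The function $\varphi$ is continuous and odd. By Fejér's theorem, it is a uniform limit of sine polynomials. The weights in Eq. (11) total $O(N^{k+d})=O(N^{n+1})$. It is thus enough to treat $\sin(2\pi\kappa L(g))$ in place of $\varphi(L(g))$, for each fixed integer $\kappa$.

If all coefficients of $\kappa L$ are integers, this sine vanishes. Otherwise, choose a coordinate with a non-integer coefficient and fix the others. The chosen coordinate runs over an interval of integers. Along it, the weight is monotone and $O(N^k)$, and the partial sums of the sine are uniformly bounded. Abel summation bounds this inner sum by $O(N^k)$. Summing over the other coordinates gives $O(N^{k+d-1})=O(N^n)$. □

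**Theorem 1** *For all class distributions $P,Q$ and all $n,m\ge0$,*

$$R(n,m)=\frac{H_n}{n+2}+\frac{c(n,m)}{n+m+2},\qquad \frac1{16}\le c(n,m)\le\frac12,\qquad \lim_{m\to\infty}c(n,m)=\frac14 . \tag{12}$$

*In particular, $R(n,\infty)=H_n/(n+2)$, and*

$$\frac1{16(n+2)}\ \le\ R(n,0)-R(n,\infty)\ \le\ \frac1{2(n+2)}. \tag{13}$$

*Proof* By Eq. (3), $R=F_0/((N+2)S)$ at $a=b=1$. Put $c=\mathcal U\Delta^+/S$, and combine Eq. (8) with Lemmas 5–7. □

*Illustration.* If $P$ and $Q$ have disjoint supports, then $H_n=1/2$ and $R(n,0)=1/(n+2)$. The upper bound $c=1/2$ is therefore attained for every $n$.

Now take $P=(1,0)$ and $Q=(\frac12,\frac12)$, so that $h_k=1/(2^k+1)$. Direct enumeration in Eq. (3) gives $R(1,0)=1/3$ and $R(1,1)=7/24$. Since $H_1/3=2/9$, the corresponding values of $c$ are $1/3$ and $5/18$.

In the same example, let $m=0$ and draw the labels with the boundary in gap $i<n$. Then $A_i/\ell_i=2-2^{-i}$, while $B_i/\ell_i$ equals 1 with probability $1/2$ and is at least 3 otherwise. Hence $nR(n,0)\to3/2$, and $c(n,0)\to\frac32-\sum_kh_k=0.2355\ldots$ So the limit $1/4$ is not a universal lower bound.

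### 5.4 Two consequences

The first consequence extends the factor of two in [1,5] to noisy labels.

**Corollary 1** *We always have $R(n,0)\le2R(n,\infty)$. If $P\ne Q$, then*

$$1+\frac{1-\rho}8\ \le\ \lim_{n\to\infty}\frac{R(n,0)}{R(n,\infty)}\ \le\ 2-\rho^2 .$$

*For two classes whose labels are flipped with probability $\eta<1/2$, the limit lies between $1+(1-2\eta)^2/16$ and $1+(1-2\eta)^2$.*

*Proof* The ratio is $1+c(n,0)/H_n$, with $H_n\ge1/2$. Its limit exists by Lemma 2 and the convergence of $H_n$ to $H_\infty=\sum_kh_k$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give $\rho^{2k}/2\le h_k\le\rho^k/2$. Thus

$$\frac1{2(1-\rho^2)}\le H_\infty\le\frac1{2(1-\rho)}.$$

For flipped labels, $1-\rho^2=(1-2\eta)^2$, and always $1-\rho\ge(1-\rho^2)/2$. □

The second consequence concerns the classical change-point problem.

**Corollary 2** *Let $\nu$ be uniform on $\{0,\dots,n\}$. Among $n$ independent observations, let the first $\nu$ have law $P$ and the others law $Q$. Then*

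$$H_n-\frac12\ \le\ \min_{\hat\nu}\ \mathbb E|\hat\nu-\nu|\ \le\ H_n-\frac1{16}.$$

*Proof* We may take $\hat\nu$ in $\{0,\dots,n\}$. The loss counts the indices $j<n$ for which exactly one of $\nu,\hat\nu$ is at most $j$. The posterior median minimizes the probabilities of all these events at once. Its risk is $F_1/S$ at $(n,0,1,1)$. By Eq. (8), $F_1=F_0-G=\mathcal U\bar G-\mathcal U\Delta^-$. Lemmas 5 and 6 conclude. □

Lemmas 3–6 do not use the finiteness of the label set. With densities, and integrals in place of sums over labels, Corollary 2 holds on any sample space. It thus covers Gaussian sequences, for which the limiting error of the posterior median is simulated in [3].

## 6 Evaluation of discretization methods

This section compares two kinds of methods with the optimum.

### 6.1 Post-optimization inside a gap

A *gap method* selects a gap from the label sequence $y$ alone. A test input outside this gap is assigned according to its side. Inside the gap, the decision may depend on $y$ and on the numbers of unlabeled examples of that gap on each side of the test input. The two-interval post-optimization of [2], expressed in ranks, is a gap method.

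Let $\tau$ be the total variation distance between $P$ and $Q$.

**Proposition 1** *For every $m$, every gap method has risk at least*

$$R(n,0)-\frac{\tau+1/(n+1)}{2(n+2)}.$$

*Proof* Condition on $y$ and on the order of the labeled inputs, the test input and the boundary. The masses between these points remain uniform on the simplex. So, when the test input is in the selected gap and the boundary is not, the method answers "left" with a probability $\beta(y)$ which does not depend on the gap of the boundary.

Consider the supervised rank method which selects the same gap and answers "left" inside it with probability $\beta(y)$. Its risk is at least $R(n,0)$. The two error probabilities differ only on the event that the selected gap contains both the test input and the boundary. This event has probability $2\pi/(n+2)$, where $\pi$ is the probability of selecting the true gap.

On this event, the two points are independent and uniform in the gap. The supervised method errs with probability $1/2$, and any method errs with probability at least $\int_0^1\min(x,1-x)\,dx=1/4$. The gain is thus at most $\pi/(2(n+2))$. Finally,

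$$(n+1)\pi\le\sum_y\max_t\ell_t(y)\le\sum_y\Big[\ell_0+\sum_{t=1}^n(\ell_t-\ell_{t-1})_+\Big]=1+n\tau .\qquad\square$$

By Eq. (13), a gap method obtains at most a fraction $8(\tau+1/(n+1))$ of the available gain $R(n,0)-R(n,\infty)$. Under strong noise and for large $n$, obtaining this gain therefore requires unlabeled examples from outside the selected gap.

### 6.2 Unknown discretization models

Consider $I$ intervals, with boundary quantiles $0<\theta_1<\dots<\theta_{I-1}<1$ and class distributions $P_i\neq P_{i+1}$. Put $r(p)=\sum_{i<I}r_{P_i,P_{i+1}}(p)$. Theorem 1 gives

$$\frac{(I-1)\,p}{16}\ \le\ r(p)-\sum_{i<I}H_\infty(P_i,P_{i+1})\ \le\ \frac{(I-1)\,p}2 . \tag{14}$$

The following rank method receives only the training set. Let $\Lambda=\log n$ and $q=\lceil\Lambda^2\rceil$, with $n$ large.

**Algorithm 1** Scan, then cut at local posterior medians

1. Set aside at random a *pilot set* of $\lceil n/\Lambda\rceil$ labeled examples and a *cutting set* of $v=\lceil n/\Lambda^9\rceil$ labeled examples. All other examples form the *main set*.
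2. Flag a gap of the pilot set if some class frequency differs by more than $\Lambda^{-1/4}$ between the $q$ pilot examples on its left and the $q$ on its right.
3. Group the flagged gaps which are separated by fewer than $3q$ pilot examples. The convex hull of a group is a *bracket*. Estimate each $P_i$ by the pilot frequencies in the corresponding region outside the brackets.
4. The cutting set divides the line into cells. For each bracket, take the cell containing its left end. Apply the method of Sect. 3.3 to the main examples of this cell, with the estimated class distributions. Move the resulting cut to the nearest point of the bracket.

**Theorem 2** *Fix $I$ and the $P_i$. Let $n\to\infty$ and $n/N\to p\in[0,1]$.*

*(a) For every atomless $\mu$ and all fixed boundary quantiles, Algorithm 1 satisfies $\limsup\, n\cdot\mathrm{risk}\le r(p)$.*

*(b) Let the $\theta_i$ be independent and uniform on fixed disjoint intervals $W_i\subset(0,1)$, however short. Every sequence of methods, even knowing $I$, the $P_i$ and the $W_i$, satisfies $\liminf\, n\cdot\sup_\mu\mathrm{risk}\ge r(p)$.*

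*Proof* Write $R_i$ for the function $R$ of the pair $(P_i,P_{i+1})$.

(a) We may take $\mu$ uniform on $[0,1]$. Let $\varepsilon=\Lambda^4/n$.

*The pilot set.* By Hoeffding's inequality, a gap whose $2q$ neighbors lie in one true interval is flagged with probability at most $4J\exp(-\Lambda^{3/2}/2)$. A gap containing a boundary is missed with probability $e^{-\Omega(q)}$.

By binomial tail bounds, with probability $1-O(n^{-2})$, each true interval holds $\Omega(n/\Lambda)$ pilot examples, and more than $q+1$ of them lie within $\varepsilon$ on each side of each boundary. Hence, with probability $1-O(n^{-2})$:

- there are exactly $I-1$ brackets;
- bracket $i$ contains $\theta_i$ and lies within $\varepsilon$ of it;
- each estimate is within $n^{-1/3}$ of $P_i$ in total variation.

The last point follows from Hoeffding's inequality on the true interval, since the brackets remove only $O(q)$ examples from it. Fix such a pilot set. The risk is then at most $\sum_i\mathbb E|\hat\theta_i-\theta_i|$, and each $|\hat\theta_i-\theta_i|$ is at most $\varepsilon$.

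*The cell.* Step 4 uses the cell of $\theta_i$, unless a cutting point falls in $[\theta_i-\varepsilon,\theta_i]$. That event contributes at most $v\varepsilon^2=o(1/n)$.

Write the cell of $\theta_i$ as $(\theta_i-D_-,\theta_i+D_+)$, and let $D=D_-+D_+$. With probability $1-O(n^{-2})$ we have $D\le\Lambda^{11}/n$. In this range, $(D_-,D_+)$ has density $v(v-1)(1-D)^{v-2}$. So, given $D$, the relative position of $\theta_i$ in its cell is uniform.

Given $D$, the numbers $n_i$ and $m_i$ of labeled and unlabeled main examples in the cell are binomial, and independent of this relative position. After rescaling, the cell is therefore exactly the problem of Sect. 3.

*The local risk.* Replacing the true class distributions by their estimates changes the risk of any method in the cell by at most $n_in^{-1/3}$. The method of step 4 is optimal for the estimates, so its risk is at most $R_i(n_i,m_i)+2n_in^{-1/3}$. Moving the cut into the bracket can only bring it closer to $\theta_i$. The second term contributes $O(\Lambda^{22}n^{-4/3})$, and so

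$$\mathbb E|\hat\theta_i-\theta_i|\le\mathbb E\big[D\,R_i(n_i,m_i)\big]+o(1/n).$$

In probability, $nD\to\infty$, $n_i/(nD)\to1$ and $n_i/(n_i+m_i)\to p$. Lemma 2 gives $nD\,R_i(n_i,m_i)\to r_{P_i,P_{i+1}}(p)$ in probability.

By Theorem 1, this variable is at most $(H_\infty+\frac12)\,nD/(n_i+2)$. Let $n'\sim n$ be the number of labeled main examples. The binomial law gives $\mathbb E[(n'D)^2/((n_i+1)(n_i+2))]\le1$. The variable is thus bounded in $L^2$, and its expectation converges.

(b) By Lemma 1 with $\varepsilon=n^{-2}$, it suffices to consider rank methods and uniform $\mu$. Suppose the test input falls in $W_i$. Reveal the other boundaries and all examples outside $W_i$. What remains is the problem of Sect. 3, with $n_i\sim\mathrm{Bin}(n,|W_i|)$ and $m_i\sim\mathrm{Bin}(m,|W_i|)$. The risk is therefore at least $\sum_i|W_i|\,\mathbb E R_i(n_i,m_i)$. Lemma 2 and Fatou's lemma conclude. □

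## 7 Conclusion

This article separates the optimal risk of a discretization boundary into two terms. The first is given exactly and depends only on the class distributions and the number of labels. The second is of order one over the total number of examples, between constants which do not depend on the noise.

For boundary location, this answers the closing question of [2]. Unlabeled examples are valuable without any assumption linking the classes to the input distribution. An unlimited supply saves a mass between $1/(16(n+2))$ and $1/(2(n+2))$, which confirms the order $1/n$ per boundary anticipated in [2]. The results also give two reasons why experiments can miss this benefit. Its relative size decreases like $1-\rho$, and a post-optimization confined to one gap forgoes most of it under strong noise.

Some points remain open. The best universal lower bound on $c$ lies between $1/16$ and $0.236$, and we have not determined it. The limit $1/4$ is proved for fixed $n$. Theorem 2 is asymptotic for a fixed model, and Algorithm 1 is tuned for its proof. A finite-sample counterpart of Eq. (12), with the class distributions integrated out as in MODL, would be a natural next step.
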